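# SPANNING TREES AND STRONGLY RAYLEIGH MEASURES UNDER ARBITRARILY MANY SMOOTHED KNAPSACK CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the knapsack Markov chain on the $k$-subsets of $n$ items, weighted by a homogeneous strongly Rayleigh measure. The number of constraints is arbitrary, and the capacities are averaged over Gaussian noise of standard deviation $\sigma$. Suppose that the weight vector of each item has Euclidean norm at most one. If $\sigma\ge C(\log n)^{3/2}$, the spectral gap is at least $1/(2k)$, whatever the capacities. For determinantal measures, such as random spanning trees, $\sigma\ge C(\log n)^{1/2}$ suffices, and this order is optimal. Under the same assumptions, the load vector plus the noise has a log-concave density.

*Mathematics Subject Classification.* 60J10, 68W20.
*Key words and phrases.* Markov chains, spectral gap, knapsack, stable polynomials, log-concavity.

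## 1. Introduction and Result

This note concerns the following sampling problem. There are $n\ge2$ items and $d$ constraints. Item $j$ has a weight vector $a_j\in\mathbb R^d$, and $A$ is the matrix with columns $a_j$. A packing $x\in\{0,1\}^n$ fits if $Ax\le b$. The packings have a combinatorial structure, described by a probability measure $\nu$ on $\{x:\sum_jx_j=k\}$, where $k\geq1$. For instance, the items may be the edges of a graph and $\nu$ the uniform spanning tree. The classical knapsack with $k$ objects is also of this form. Each object is represented by two items, "packed" and "left out", the second of weight zero, and $\nu$ picks one item from each pair uniformly.

To sample from a measure $\mu$ on the packings, one removes a uniformly chosen item and inserts an item with probability proportional to $\mu$ of the result. The transition matrix is
$$Q(x,y)=\frac1k\sum_{j:\,x_j=1}\frac{\mu(y)\,\mathbf 1\{y\ge x-e_j\}}{\mu\{y':y'\ge x-e_j\}}. \tag{1}$$
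It is reversible with respect to $\mu$, and we denote its spectral gap by $\lambda_1$.

For the uniform measure on the solutions of a classical knapsack with one constraint, (1) is the chain studied by Löwe and Meise [14]. They proved $\lambda_1\ge c/(k\log k)$ when any $\alpha k$ objects fit, $\alpha>1/2$. They conjectured the order $1/k$, which Mathieu [16] confirmed. They also noted that counting requires a bound for all capacities. Morris and Sinclair [18] supplied one: mixing takes $k^{9/2+o(1)}$ steps, and it remains polynomial for fixed $d$. They also gave knapsacks that need nearly $k^2$ steps. For determinantal measures, a fixed number of constraints with polynomially bounded integer weights is treated in [6].

No such result can be expected for unbounded $d$, since the constraints $x_i+x_j\le1$ describe the independent sets of an arbitrary graph. We ask how much the constraints must be blurred to restore the order $1/k$ for all $d$ and all $b$. Let $\gamma$ be a standard Gaussian vector in $\mathbb R^d$, and let $\Phi$ be the normal distribution function. We weight a packing by the probability that it fits into the capacities $b+\sigma\gamma$:
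$$\mu(x)\propto\nu(x)\prod_{r=1}^d\Phi\Big(\frac{b_r-(Ax)_r}{\sigma}\Big). \tag{2}$$
More generally, for a log-concave $\psi:\mathbb R^d\to[0,\infty)$ that is not almost everywhere zero, let
$$\mu(x)\propto\nu(x)\,E\,\psi(Ax+\sigma\gamma). \tag{3}$$
Thus the orthant in (2) may be replaced by any convex set with interior points.

The measure $\nu$ is *strongly Rayleigh* [4] if $g(t)=\sum_x\nu(x)\prod_jt_j^{x_j}$ has no zero with all $\operatorname{Im}t_j>0$. It is *determinantal* if $\nu(x)\propto|\det U_x|^2$, where $U_x$ consists of the rows selected by $x$ from an $n\times k$ matrix $U$. Determinantal measures are strongly Rayleigh. They include weighted spanning trees and the classical knapsack.

**Assumption 1.1.** *We have $|a_j|\le1$ for all $j$ in the Euclidean norm. Moreover, with a sufficiently large absolute constant $C_0$, one of the following holds.*

*(a) $\nu$ is determinantal and $\sigma\ge C_0(\log n)^{1/2}$.*

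*(b) $\nu$ is strongly Rayleigh and $\sigma\ge C_0(\log n)^{3/2}$.*

**Remark 1.2.** Nothing is assumed about $d$, $b$, the signs of the weights, or the number of items in a constraint. Under $\nu$ a load may fluctuate on the scale $\sqrt k$, so the noise can be far smaller than the natural fluctuations.

**Theorem 1.3.** *Under Assumption 1.1, the chain (1) for any measure (3) satisfies*
$$\lambda_1\ge\frac1{2k},\qquad \|Q^t(x,\cdot)-\mu\|_{TV}^2\le\frac12\,e^{-t/(2k)}\log\frac1{\mu(x)}$$
*for all $t$ and all $x$ in the support of $\nu$.*

The reason is a convexity property of $\nu$.

**Theorem 1.4.** *Under Assumption 1.1, if $x\sim\nu$ is independent of $\gamma$, then $Ax+\sigma\gamma$ has a log-concave density on $\mathbb R^d$.*

**Remark 1.5.**

1. The order of $\sigma$ in (a) is optimal. In Appendix A we give classical knapsacks with $\sigma=\frac1{15}(\log k)^{1/2}$ and $\lambda_1\le e^{-\sqrt k}$. The gap in Theorem 1.3 is optimal up to a factor two, since the unconstrained cube has gap $1/k$.

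2. Let $\mathcal N(b)$ count the spanning trees of a graph that respect the budgets $b$, and let $A$ and $\sigma$ be as in (a). By Theorem 1.4 and Prékopa's theorem, $b\mapsto E\,\mathcal N(b+\sigma\gamma)$ is log-concave. Our assumptions survive conditioning on coordinates of $x$. Hence Theorem 1.3 and the usual self-reduction [13] approximate this count in polynomial time, for any number of budgets.

3. Without constraints, the order $1/k$ is due to [3], and the entropy version to [7]. For constraints of unbounded number, the closest results we know concern quadratic interactions on the cube. The conditions of [8, 1] cover the penalty $|Ax-b|^2/\sigma^2$ when $\sigma$ is at least of the order of the operator norm of $A$, which can be $\sqrt n$. One strongly penalised direction is treated in [2, 17]. An Ising model for vector balancing is analysed in [10].

4. We do not know whether the exponent $3/2$ in (b) can be lowered to $1/2$. The loss occurs only in Lemma 2.2. Note also that (2) averages over the noise. We make no claim about one fixed perturbed instance.

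## 2. Proof

The distance method of [14] bounds eigenvalues through a coupling that contracts a distance. We also use a contracting coupling, but on $\mathbb C^d$ and not on the packings. The coupled process is a complex Langevin process in the sense of Parisi [19]. Such processes can converge to wrong answers; see [15] and the references there.

We first prove an estimate for the complex Hessian of $\log g$, which makes the process contract. We then show that the process does compute the right answer. From it we read off a covariance inequality, and both theorems follow.

We begin with notation. The letters $C,c$ denote positive absolute constants. Two more large absolute constants are fixed at the end, first $L$ and then $N_0$, and $C,c$ do not depend on them. Put
$$N=\max(n,N_0),\qquad \tau=N^{-20},\qquad T=L\log N,\qquad \kappa=\delta^2/T .$$
Here $\delta=c_0$ in case (a) and $\delta=c_0/\log N$ in case (b), with the small constant $c_0$ of Lemma 2.2. After dividing $A$ by $\sigma$ and choosing $C_0$ large, we may assume
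$$\sigma=1,\qquad |a_j|^2\le\kappa .$$

A quantity is *negligible* if its modulus is at most $N^{C-cL}$. We write $\approx$ for equality up to a negligible term. Examples are $e^{-c\delta^2/\kappa}=e^{-cT}$ and $e^{-N}$. Negligibility survives square roots and multiplication by $N^C$. The product $u\cdot v$ is bilinear, and $\langle u,v\rangle=\operatorname{Re}(\bar u\cdot v)$.

Set $\Lambda(z)=\log\sum_x\nu(x)e^{z\cdot x}$, with derivatives $\Lambda_j$, $\Lambda_{jl}$ and Hessian $\Lambda''$. Since $g$ is homogeneous, $\Lambda$ is holomorphic wherever the numbers $\operatorname{Im}z_j$ differ by less than $\pi$. For $h\in\mathbb R^n$ let
$$Z(h)=\sum_x\nu(x)e^{h\cdot x-|Ax|^2/2}.$$
Let $\rho_h$ be the corresponding probability measure, and $p(h)$ its mean. The central estimate is the following.

**Proposition 2.1.** *There are $\theta>0$ and $0\leq\eta\le C/T$ such that for all $h,w\in\mathbb R^n$ and $u\in\mathbb R^d$,*
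$$\operatorname{Var}_{\rho_h}(w\cdot x+u\cdot Ax)\le(1-\theta)|u|^2+\sum_j\big((1+\eta)p_j(h)+N^{-19}\big)w_j^2 . \tag{4}$$

To prove it we may project onto the span of the $a_j$, so we assume $d\le n$. We also allow $\nu$ to be unnormalised. Both classes of measures in Assumption 1.1 are closed under multiplication by $e^{h\cdot x}$. By taking limits, they are closed under restriction to $\{x_j=0\}$ or $\{x_j=1\}$ whenever the restriction is non-zero.

**Lemma 2.2.** *(i) If $\|\operatorname{Im}z\|_\infty\le\pi/4$, then $|\Lambda_j(z)-\frac12|\le\frac12$.*

*(ii) For real $h$ put $G=\Lambda''(h)+\tau I$. If $c_0$ is small enough, then for all $\xi\in\mathbb C^n$ with $\|\xi\|_\infty\le\delta$,*
$$\big\|G^{-1/2}\big(\Lambda''(h+\xi)+\tau I\big)G^{-1/2}-I\big\|\le\tfrac12 .$$

*Proof.* (i) Multiplying $e^{z_j}$ by $\lambda$ with $\operatorname{Re}\lambda>0$ keeps us in the zero-free region. Hence $1-\Lambda_j+\lambda\Lambda_j\ne0$ for all such $\lambda$, which is the claim.

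(ii) Fix a real $w$ and let $V(z)=w\cdot\Lambda''(z)w$. It suffices to prove
$$|V(h+\xi)|\le C\big(V(h)+\tau|w|^2\big) \tag{5}$$
for $\|\xi\|_\infty\le1/4$ in case (a), and for $\|\xi\|_\infty\le1/\log N$ in case (b). Indeed, (5) bounds the real and imaginary parts of the symmetric matrix in (ii). That matrix vanishes at $\xi=0$, so Schwarz's lemma gives the assertion on a ball smaller by a constant factor.

*Case a)* We may take $h=0$ and $U^*U=I$. Let $(U\ U_\perp)$ be unitary, $D=\operatorname{diag}(e^{\xi_j})$ and $B=U_\perp^*\operatorname{diag}(w)U$. By the Cauchy–Binet formula, $\Lambda(\xi)=\log\det U^*DU$ up to a constant. We have
$$D-DU(U^*DU)^{-1}U^*D=U_\perp(U_\perp^*D^{-1}U_\perp)^{-1}U_\perp^*,$$
as one checks on the columns of $U$ and of $D^{-1}U_\perp$. Differentiating $\Lambda$ twice therefore gives
$$V(\xi)=\operatorname{tr}\big[(U^*DU)^{-1}B^*(U_\perp^*D^{-1}U_\perp)^{-1}B\big].$$
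Both inverses have norm at most $2$. So $|V(\xi)|\le4\operatorname{tr}B^*B=4V(0)$.

*Case b)* We first show that at real points, for real $v$,
$$|\partial_vV|\le4\|v\|_\infty V. \tag{6}$$
Fix a coordinate $j$ that is not constant under $\nu$. Write $g=g_0+t_jg_1$ and $\varphi=g_0/g_1$. The function $\varphi$ is homogeneous of degree one and positive on the positive orthant. Since $g$ vanishes at $t_j=-\varphi$, we have $\operatorname{Im}\varphi\ge0$ when all its arguments lie in the upper half-plane.

For $t,y>0$, the rational function $s\mapsto\varphi(t+sy)$ thus has the form
$$\alpha+\alpha's+\sum_m \frac{c_m}{s_m-s},\qquad \alpha',c_m\ge0,\quad s_m<0 .$$
It is nondecreasing and concave for $s\ge0$. By homogeneity, the second derivative of $\varphi$ at $t$ in direction $y$ is unchanged when a multiple of $t$ is added to $y$. Hence $\varphi$ is concave in all directions. The same reasoning applies to $1/\varphi(1/t)$.

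Put $f(z)=\log\varphi(e^z)$. Its partial derivatives $f_l$, $l\ne j$, are nonnegative and sum to one. The two concavity statements give
$$|\partial_y^2f|\le\sum_lf_ly_l^2\quad\text{for all real }y,$$
and $(\partial_yf)^2$ obeys the same bound.

Now $\Lambda_j=\ell(z_j-f)$, where $\ell(s)=1/(1+e^{-s})$ satisfies $|\ell''|\le\ell'$. In particular $\Lambda_{jl}=-\ell'f_l\le0$. Since $\Lambda_j$ is invariant under a common shift of all coordinates, we may replace $w$ by $y_l=w_l-w_j$. This yields
$$|\partial_w^2\Lambda_j|\le2\ell'\sum_lf_ly_l^2=2\sum_{l\ne j}|\Lambda_{jl}|(w_l-w_j)^2 .$$
For a constant coordinate both sides vanish. The rows of $\Lambda''$ sum to zero, so $V=\frac12\sum_{j\ne l}|\Lambda_{jl}|(w_l-w_j)^2$. Summing over $j$ proves (6).

To pass to complex points, write $\xi=h'+isv$ with $h',v$ real, $\|v\|_\infty=1$ and $0\le s\le1/\log N$. Consider $e^{-\alpha^2}V(h+h'+\alpha v)$ on the strip $0\le\operatorname{Im}\alpha\le\pi/8$. By (6) it is at most $CV(h)$ on the real line. By (i) and Cauchy's estimate its modulus is at most $Cn|w|^2\le CN^{21}\tau|w|^2$ on the whole strip. The three lines theorem gives (5), because $N^{Cs}\le e^C$. □

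We can now describe the process. The Gaussian identity $Z(h)=E\,e^{\Lambda(h+iA^\top\gamma)}$ writes $Z$ as a constant times the oscillating integral of $e^{S}$ over $i\mathbb R^d$, where
$$S(\zeta)=\tfrac12\,\zeta\cdot\zeta+\Lambda(z),\qquad z=h+\beta A^\top\zeta ,$$
and $\beta=1$. The parameter $\beta\in[0,1]$ will be used for interpolation. We want to follow the drift $-\nabla S$, which must first be modified away from real $z$.

Let $\chi_0:\mathbb R\to[0,1]$ be smooth and even, equal to $1$ on $[-\frac12,\frac12]$, and supported in $(-1,1)$. Let $\chi_1$ be smooth, odd and nondecreasing, zero on $[0,\frac14]$, constant on $[2,\infty)$, and with $\chi_1'\ge1$ on $[\frac12,1]$. Put $\chi(y)=\prod_l\chi_0(y_l/\delta)$ and
$$F_j(z)=\chi(\operatorname{Im}z)\,\Lambda_j(z)+iN^{23}\chi_1(\operatorname{Im}z_j/\delta).$$
Then $F(\bar z)=\overline{F(z)}$ and $|\operatorname{Re}F_j|\le1$. The map $F$ and its derivatives of any fixed order are bounded by a power of $N$. Moreover $F=\nabla\Lambda$ on
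$$\Omega=\{\zeta:\|\operatorname{Im}z\|_\infty<\delta/4\}.$$
With a real $d$-dimensional Brownian motion $B_t$, consider
$$d\zeta_t=\mathbf b(\zeta_t)\,dt+i\sqrt2\,dB_t,\qquad \mathbf b(\zeta)=-\zeta-\beta AF(z). \tag{7}$$
Denote its flow by $\Psi_t$, its semigroup by $P_t$ and its generator by $\mathcal L$. From now on $D$ denotes the real derivative.

**Lemma 2.3.** *(i) We have $\|D\Psi_t\|\le e^{-t/2}$, and $\|D^m\Psi_t\|\le N^{C_m}e^{-t/2}$ for $m\geq2$. Equation (7) has a stationary solution $(\zeta_t)_{t\in\mathbb R}$, smooth in $(h,\beta)$. Its moments and its $h$-derivatives of any fixed order are bounded by powers of $N$.*

*Write $\mathbb E$ for the stationary expectation, $z^\circ=\mathbb Ez$, and $\mathcal B=\{\xi\in\mathbb C^n:\|\xi\|_\infty\le\delta/8\}$.*

*(ii) The vector $z^\circ$ is real. Outside an event of negligible probability, $z_0-z^\circ\in\mathcal B$ and $\zeta_t\in\Omega$ for all $t\in[0,T]$.*

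*(iii) Suppose that $f$ is smooth on $\mathcal B$, with $|f|\le\Gamma$ and $|D^2f[\xi,\xi']|\le\Gamma\delta^{-2}\|\xi\|_\infty\|\xi'\|_\infty$. Then*
$$\big|\mathbb E[f(z-z^\circ);\,z-z^\circ\in\mathcal B]-f(0)\big|\le C\Gamma/T .$$

*Proof.* (i) For $r\in\mathbb C^n$ put $J=\sum_l\chi_1'(\operatorname{Im}z_l/\delta)(\operatorname{Im}r_l)^2$. Then
$$\langle r,DF\,r\rangle=\chi\,\langle r,\Lambda''r\rangle+(\nabla\chi\cdot\operatorname{Im}r)\langle r,\nabla\Lambda\rangle+N^{23}J/\delta .$$
The first term is at least $-\tau|r|^2$, by Lemma 2.2(ii) at the point $\operatorname{Re}z$. The modulus of the second is at most
$$Cn\delta^{-1}J^{1/2}|r|\le\tau|r|^2+N^{23}J/\delta .$$
Hence $\langle r,DF\,r\rangle\ge-2\tau|r|^2$. Since $\|A\|^2\le n$, we get $\langle v,D\mathbf b\,v\rangle\le-\frac12|v|^2$ for all $v\in\mathbb C^d$.

Thus two solutions driven by the same noise approach each other at rate $1/2$. Starting at time $-\infty$ gives the stationary solution. Higher derivatives, and derivatives in the parameters, solve the same contracting linear equation with a forcing term built from lower derivatives. Their bounds follow by induction. The moment bounds follow from
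$$\zeta_t=i\gamma_t-\beta Am_t,\qquad m_t=\int_{-\infty}^te^{s-t}F(z_s)\,ds, \tag{8}$$
where $\gamma_t$ is the stationary standard Ornstein–Uhlenbeck process.

(ii) Changing the sign of the noise conjugates $\zeta$, so $z^\circ$ is real. Let $\xi_s$, $s\le0$, be the conditional expectation of $z_0-z^\circ$ given the noise up to time $s$. By (i), the derivative of $\zeta_0$ with respect to the noise at time $s$ has norm at most $\sqrt2e^{s/2}$. The Clark–Ocone formula therefore represents each of the $2n$ real coordinates of $\xi_s$ as
$$\int_{-\infty}^s y_\alpha(s')\cdot dB_{s'},\qquad |y_\alpha(s')|^2\le2\kappa e^{s'} .$$
Each coordinate has quadratic variation at most $2\kappa$. So $\xi_s$ leaves $\mathcal B$ with probability at most $Cne^{-c\delta^2/\kappa}$.

Apply this bound at the points of a grid of mesh $N^{-30}$ in $[0,T]$. Between grid points the coordinates of $A^\top Am_t$ move by at most $N^{-4}$. By the reflection principle, $a_l\cdot\gamma_t$ moves by more than $\delta/16$ with probability at most $Ce^{-c\delta^2/\kappa}$. A union bound completes (ii).

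(iii) Grothendieck's inequality [9] states the following. If a real matrix satisfies $|\sum M_{\alpha\alpha'}s_\alpha t_{\alpha'}|\le1$ for all $s_\alpha,t_{\alpha'}\in[-1,1]$, then $|\sum M_{\alpha\alpha'}\,y_\alpha\cdot y_{\alpha'}|\le2\max_\alpha|y_\alpha|^2$ for all vectors $y_\alpha$.

Apply Itô's formula to $f(\xi_s)$, stopped on leaving $\mathcal B$. By this inequality the drift is at most $C\Gamma\delta^{-2}\kappa e^s$, whose integral is $C\Gamma/T$. Stopping contributes $\Gamma$ times a negligible quantity. □

Next we show that $\mathbb E$ responds to the parameters as a measure with density $e^S$ would. Below, $\nabla$, $\Delta$ and $\operatorname{div}$ are formed from the complex derivatives $\partial/\partial\zeta_r$.

Call a smooth function of $\zeta$ *tame* if its derivatives of order $m\ge0$ are bounded by $(N(1+|\zeta|))^{C_m}$. Call it *admissible* if, in addition, every derivative containing some $\partial/\partial\bar\zeta_r$ is negligible in $L^1(\mathbb E)$. Only boundedly many orders will be used.

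By the Cauchy–Schwarz inequality, a tame function that is negligible in $L^1$ remains so after multiplication by a tame function. Hence products and derivatives of admissible functions are admissible. So is every tame function that is holomorphic on $\Omega$.

The operator $P_t$, $t\le T$, also preserves admissibility. Indeed, if the trajectory from $\zeta$ stays in $\Omega$, then $\Psi_t$ is holomorphic near $\zeta$, and the chain rule and stationarity apply. The other trajectories have negligible probability.

Let $W_{h_j}=F_j(z)$ and $W_\beta=A^\top\zeta\cdot F(z)$. These functions are admissible, and $W_\lambda=\partial_\lambda S$ on $\Omega$.

**Lemma 2.4.** *Let $f$ be admissible and $\lambda\in\{h_1,\dots,h_n,\beta\}$. With $f$ held fixed,*
$$\partial_\lambda\mathbb Ef\approx\mathbb E[fW_\lambda]-\mathbb Ef\;\mathbb EW_\lambda .$$

*Proof.* For a vector field $X$ put $\mathcal DX=\operatorname{div}X-\mathbf b\cdot X$. We first prove the integration by parts formula
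$$\mathbb E\,\mathcal DX\approx0\qquad\text{for admissible }X. \tag{9}$$
Define $X_t$ by requiring that $v\mapsto X_t(\zeta)\cdot v$ be the complex-linear part of
$$v\mapsto E\big[X(\Psi_t\zeta)\cdot D\Psi_t(\zeta)v\big].$$
As for $P_t$, the field $X_t$ is admissible for $t\le T$. On $\Omega$ the map $D\mathbf b=-S''$ is complex-linear and symmetric. Kolmogorov's backward equation for the process $(\Psi_t\zeta,D\Psi_t(\zeta)v)$ therefore gives
$$\partial_tX_t=\mathcal LX_t-S''X_t\quad\text{on }\Omega .$$
On $\Omega$, the generator $\mathcal L$ differs from $\mathcal L_0=-\Delta-\nabla S\cdot\nabla$ only by terms containing a $\partial/\partial\bar\zeta_r$. Expanding both sides verifies the commutation rule
$$\mathcal D(\mathcal L_0X-S''X)=\mathcal L_0\mathcal DX ,$$
which is familiar for real potentials [11]. Consequently
$$\frac d{dt}\mathbb E\,\mathcal DX_t\approx\mathbb E\,\mathcal L\mathcal DX_t=0 .$$
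By Lemma 2.3(i), $\mathbb E\,\mathcal DX_T\approx0$. This proves (9).

Now differentiate the stationary solution in $\lambda$, and use the independence of the flow from the past. Since $\partial_\lambda\mathbf b=-\nabla W_\lambda$ on $\Omega$, we get
$$\partial_\lambda\mathbb Ef=\int_0^\infty\mathbb E\big[D(P_tf)\,\partial_\lambda\mathbf b\big]\,dt\approx-\int_0^T\mathbb E[\nabla P_tf\cdot\nabla W_\lambda]\,dt .$$
By (9) with $X=W_\lambda\nabla P_tf$, the last integrand is $\approx\mathbb E[W_\lambda\mathcal LP_tf]$. Hence $\partial_\lambda\mathbb Ef\approx\mathbb E[W_\lambda(f-P_Tf)]$. Finally, $P_Tf-\mathbb Ef$ is negligible in $L^2$ by contraction. □

We now identify what the process computes. The key fact is that $g$ has degree at most one in each variable.

**Lemma 2.5.** *Let $\tilde p(h,\beta)=\mathbb EF(z)$ and $\tilde p(h)=\tilde p(h,1)$. Uniformly in $h$,*
$$\tilde p(h)\approx p(h),\qquad D\tilde p(h)\approx\operatorname{Cov}_{\rho_h}(x).$$

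*Proof.* Put
$$\Theta(h)=\Lambda(h)+\int_0^1\mathbb EW_\beta\,d\beta .$$
Both $\Theta$ and $\tilde p$ are real, by the conjugation symmetry. On $\Omega$ we have $\partial_{h_j}W_\beta=\partial_\beta W_{h_j}$. So Lemma 2.4 gives $\partial_{h_j}\mathbb EW_\beta\approx\partial_\beta\tilde p_j$. Since $\tilde p(h,0)=\nabla\Lambda(h)$, we obtain the first of the relations
$$\partial_j\Theta\approx\tilde p_j,\qquad \partial_j\tilde p_j\approx\tilde p_j(1-\tilde p_j). \tag{10}$$
The second follows from Lemma 2.4 and the identity $\Lambda_{jj}=\Lambda_j-\Lambda_j^2$.

We claim that $\Theta\approx\log Z$. If $\nu$ is carried by one point $x$, then $F=x$ on $\Omega$. By (8), $\mathbb EW_\beta\approx-\beta|Ax|^2$, and the claim holds.

Otherwise choose a non-constant coordinate $j$. Use superscripts $0$ and $1$ for the unnormalised restrictions of $\nu$ to $x_j=0$ and $x_j=1$. We will show that
$$\Theta\approx\log\big(e^{\Theta^0}+e^{\Theta^1}\big). \tag{11}$$
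Fix $h_l$ for $l\ne j$. Then $\Theta^0$ and $\Theta^1-h_j$ do not depend on $h_j$. Let $h^*$ be the value of $h_j$ at which $\Lambda^0(h)=\Lambda^1(h)$.

Suppose that $h_j\le h^*-N^3$. By (8) we always have $\|\operatorname{Re}z-h\|_\infty\le n$. Wherever $\chi\neq0$, Lemma 2.2(i) then gives $\operatorname{Re}(\Lambda^1-\Lambda^0)(z)\le-N^3+4n^2$. Thus $F\approx F^0$ along the whole trajectory, for every $\beta$. By contraction, the two stationary solutions differ negligibly. Hence $\Theta\approx\Theta^0$ and $\tilde p_j\approx0$. In the same way, $\Theta\approx\Theta^1$ and $\tilde p_j\approx1$ for $h_j\ge h^*+N^3$.

In between there is a point $s$ with $\tilde p_j=\frac12$. By (10), the difference $y=\tilde p_j-\ell(h_j-s)$ satisfies
$$y'\approx\big(1-2\ell(h_j-s)\big)y-y^2,\qquad y(s)=0 .$$
Moving away from $s$ in either direction, the linear term does not increase $|y|$. The interval $|h_j-h^*|\le N^3$ has polynomial length, so $y\approx0$ on it. Integrating the first relation in (10) gives
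$$\Theta\approx\text{const}+\log(1+e^{h_j-s})$$
on this interval. Its left end identifies the constant as $\Theta^0$, and its right end gives $\Theta^1\approx\Theta^0+h_j-s$. This proves (11) on the interval. Outside it, (11) follows from the preceding paragraph and the last relation.

The function $\log Z$ satisfies (11) exactly, and $\log(e^a+e^{a'})$ is $1$-Lipschitz in the maximum norm. By induction on the number of non-constant coordinates, the errors therefore add up over at most $n$ steps. This proves $\Theta\approx\log Z$.

Consequently the integral of $\tilde p_j-p_j$ over any $h_j$-interval of length at most one is negligible. The first two derivatives of $\tilde p-p$ are bounded by $N^C$. Using intervals of length $N^{-cL}$ with $c$ small, we get $\tilde p\approx p$. Difference quotients then give $D\tilde p\approx Dp=\operatorname{Cov}_{\rho_h}(x)$. □

*Proof of Proposition 2.1.* Take $\beta=1$ and normalise $|w|^2+|u|^2=1$. Put $w'=w+A^\top u$. Let $-R_t$ be the derivative of $\zeta_t$ with respect to $h$ in direction $w'$. Set
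$$Y=R-u,\qquad r=w-A^\top Y,\qquad H=DF(z)\,r .$$
Then $r$ is the derivative of $z$, and $dR/dt=-R+AH$. All these processes are stationary and bounded by $N^C$. Hence $\mathbb ER=A\,\mathbb EH$ and $\mathbb E\langle Y,-R+AH\rangle=0$. Combining these two identities gives
$$w'\cdot\mathbb EH=|u|^2-\mathbb E|Y|^2+\mathbb Eq,\qquad q=2\langle w,H\rangle-\langle r,H\rangle . \tag{12}$$
By Lemma 2.5, the left side is $\approx\operatorname{Var}_{\rho_h}(w'\cdot x)$.

The event $\xi:=z-z^\circ\notin\mathcal B$ contributes negligibly to $\mathbb Eq$. On its complement, put $M=\Lambda''(z^\circ+\xi)+\tau I$, so that $H=(M-\tau I)r$. Completing the square gives
$$q=2\langle w,Mr\rangle-\langle r,Mr\rangle+\tau\big(|r-w|^2-|w|^2\big)\le f(\xi)+\tfrac12|Y|^2,$$
where
$$f(\xi)=w\cdot\overline M(\operatorname{Re}M)^{-1}Mw .$$
By Lemma 2.2(ii) and Cauchy's estimates, Lemma 2.3(iii) applies to $f$ with $\Gamma=Cf(0)$. So the expectation of $f$ is at most $(1+C/T)f(0)$.

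A homogeneous strongly Rayleigh polynomial is log-concave on the positive orthant. Indeed, it is real-rooted on every line through a positive point. This says that $\Lambda''(z^\circ)\preceq\operatorname{diag}(\Lambda_j(z^\circ))$, and so
$$f(0)\le\sum_j\big(\Lambda_j(z^\circ)+\tau\big)w_j^2 .$$

By Lemma 2.2(i), $\Lambda_j$ has nonnegative real part. Carathéodory's inequality gives $|\Lambda_j(z^\circ+\xi)|\le3\Lambda_j(z^\circ)$ for $\|\xi\|_\infty\le\pi/8$. So Lemma 2.3(iii) also applies to $\Lambda_j$, with $\Gamma=C\Lambda_j(z^\circ)$. With Lemma 2.5 this shows $\Lambda_j(z^\circ)\le(1+C/T)p_j(h)$, up to a negligible term.

Finally, $u=A\,\mathbb EH-\mathbb EY$ implies $|u|^2\le N^C(|w|^2+\mathbb E|Y|^2)$. Therefore
$$\tfrac12\mathbb E|Y|^2\ge\tau\,\mathbb E|Y|^2\ge\tau N^{-C}|u|^2-\tau|w|^2 .$$
Insert these bounds into (12). For $L$ large, the negligible terms sum to at most $\theta:=\frac12\tau N^{-C}$, and (4) follows. □

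*Proof of Theorem 1.4.* Here and below $d$ is arbitrary again. Let
$$\mathcal U_h(s)=|s|^2/2-\log Z(h+A^\top s).$$
The density of $Ax+\gamma$ is proportional to $e^{-\mathcal U_0}$. If $\Sigma_s$ denotes the covariance matrix of $\rho_{h+A^\top s}$, then $\mathcal U_h''=I-A\Sigma_sA^\top$. By (4) with $w=0$, this is at least $\theta I$. □

*Proof of Theorem 1.3.* Let $\mu_h\propto e^{h\cdot x}\mu$, with mean $m=m(h)$. We first show that for all $h$,
$$\operatorname{Cov}_{\mu_h}(x)\preceq(1+\eta')\operatorname{diag}(m),\qquad \eta'=\eta+C/N . \tag{13}$$

The measure $\mu_h$ is a mixture of the measures $\rho_{h+A^\top s}$, where $s$ has density proportional to $\psi e^{-\mathcal U_h}$. For such a density, the Brascamp–Lieb inequality [5, Theorem 4.1] states that
$$\operatorname{Var}f\le E\big[\nabla f\cdot(\mathcal U_h'')^{-1}\nabla f\big].$$
The extra log-concave factor $\psi$ is allowed by approximation, since it only increases the Hessian. Apply this to $f(s)=E[w\cdot x\mid s]$, whose gradient is $A\Sigma_sw$. We obtain
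$$\operatorname{Var}_{\mu_h}(w\cdot x)\le E\Big[w\cdot\Sigma_sw+A\Sigma_sw\cdot(\mathcal U_h'')^{-1}A\Sigma_sw\Big].$$
The bracket equals $\sup_u\{\operatorname{Var}(w\cdot x+u\cdot Ax\mid s)-|u|^2\}$. So (4) yields
$$\operatorname{Cov}_{\mu_h}(x)\preceq(1+\eta)\operatorname{diag}(m)+N^{-19}I. \tag{14}$$

To remove the last term, let $(q_{00},q_{01},q_{10},q_{11})$ be the law of $(x_j,x_l)$, $j\neq l$. We claim that $q_{00}q_{11}\le Cq_{01}q_{10}$. Otherwise, by changing $h_j$ and $h_l$, we could bring this law close to $(0.9,0,0,0.1)$. Then $\operatorname{Var}(x_j+x_l)$ would be close to $0.36$ and $m_j+m_l$ close to $0.2$, contradicting (14).

Since $\operatorname{Cov}(x_j,x_l)=q_{00}q_{11}-q_{01}q_{10}$, it follows that $|\operatorname{Cov}(x_j,x_l)|\le Cm_jm_l$. Discard the coordinates with $m_j=0$ and divide the entries of the covariance matrix by $\sqrt{m_jm_l}$. The off-diagonal entries with $\min(m_j,m_l)<N^{-4}$ form a matrix of norm at most $C/N$. All diagonal entries are at most one. On the block of coordinates with $m_j\ge N^{-4}$ we use (14). This proves (13).

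The rest is the entropic independence argument of [1], which we repeat to keep track of the constant. Let $\mu'$ have the same support as $\mu$, and mean $m'$. Its relative entropy $\mathrm{KL}(\mu'\|\mu)$ is at least $\mathcal I(m')$, where $\mathcal I$ is the Legendre transform of $h\mapsto\log E_\mu e^{h\cdot x}$.

Consider the segment from $m(0)$ to $m'$, with direction $y=m'-m(0)$. Every point $m$ on it is the mean of some $\mu_h$. By (13), the second derivative of $\mathcal I$ there is at least $(1+\eta')^{-1}\sum_jy_j^2/m_j$. Integrating twice and using $\sum_j y_j=0$, we get
$$\sum_jm_j'\log\frac{m_j'}{m_j(0)}\le(1+\eta')\,\mathrm{KL}(\mu'\|\mu). \tag{15}$$
By continuity this holds for all $\mu'\ll\mu$. It also holds after conditioning $\mu$ on the presence of any items, because (13) survives the limit $h_j\to\infty$.

Reveal the $k$ items of $x\sim\mu$ in uniformly random order. For $f\ge0$, let $\mathcal E_i$ be the expected conditional entropy of $f$ given the first $i$ items, so that $\mathcal E_0=\operatorname{Ent}_\mu f$. The chain rule and (15) give
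$$\mathcal E_i-\mathcal E_{i+1}\le\frac{1+\eta'}{k-i}\,\mathcal E_i .$$
Hence
$$\mathcal E_{k-1}\ge\frac{\mathcal E_0}k\prod_{i=1}^{k-1}\Big(1-\frac{\eta'}i\Big)\ge\frac{\mathcal E_0}{2k}, \tag{16}$$
because $\eta'(1+\log k)\le\frac12$ for $L$ and $N_0$ large.

Thus the removal step of $Q$ contracts relative entropy by the factor $1-1/(2k)$. The insertion step does not increase it. Pinsker's inequality gives the bound on the total variation distance. Finally, linearising (16) at $f=1$ turns $\mathcal E_0$ into the variance and $\mathcal E_{k-1}$ into the Dirichlet form of $Q$. Hence $\lambda_1\ge1/(2k)$. □

## Appendix A. Slow mixing when the noise is smaller

In this appendix we show that the constant $C_0$ in Assumption 1.1(a) cannot be made arbitrarily small.

**Theorem A.1.** *For infinitely many $k$ there is a classical knapsack with $k$ objects, at most $k$ constraints, and nonnegative weight vectors of norm at most one, with the following property. For $1\le\sigma\le\frac1{15}(\log k)^{1/2}$, the chain (1) for the measure (2) has $\lambda_1\le e^{-\sqrt k}$.*

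*Proof.* Let $K$ be a large multiple of $3$, and put $d=K^3$ and $k=2Kd$. For each $r\le d$ take $K$ objects with weight vector $e_r$. Add $Kd$ *common* objects with weight vector $(1/d,\dots,1/d)$. All capacities equal $2K/3$.

Write the number of packed common objects as $Kd/3+J$. The probability of the value $J$ is proportional to
$$\omega(J)=\binom{Kd}{Kd/3+J}\Big[\sum_{l}\binom K{K/3+l}\Phi\Big(-\frac{l+J/d}\sigma\Big)\Big]^d .$$
Multiplying the ratios of consecutive binomial coefficients gives
$$2^l(1-Cl^2/K)\le\binom K{K/3+l}\Big/\binom K{K/3}\le2^l\qquad(l\in\mathbb Z).$$
In the same way, for $|J|\le2d$, the first factor of $\omega(J)$ equals $\binom{Kd}{Kd/3}2^Je^{O(d/K)}$.

Define the $1$-periodic function
$$G(s)=\sum_{t\in s+\mathbb Z}2^t\,\Phi(-t/\sigma).$$
Its summands are exponentially small in $|t|$ outside $[0,4\sigma^2]$, and $G\ge1/4$. So, after normalisation, they have second moment $O(\sigma^4)$. Their logarithmic derivatives are $O(1+|t|/\sigma^2)$, whence $(\log G)'=O(1)$. We conclude that
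$$\omega(J)=\text{const}\cdot G(J/d)^d\,e^{O(d\sigma^4/K)},\qquad|J|\le2d . \tag{17}$$

The Fourier coefficients of $G$ are
$$\hat G(l)=\int_{\mathbb R}e^{\lambda t}\Phi(-t/\sigma)\,dt=\frac{e^{\sigma^2\lambda^2/2}}\lambda,\qquad\lambda=\log2-2\pi il .$$
Thus $|\hat G(1)|\ge\varepsilon\hat G(0)$, where $\varepsilon=\frac1{10}e^{-2\pi^2\sigma^2}\ge\frac1{10}k^{-0.09}$. Since $|\hat G(1)|\le\hat G(0)-\min G$, we have $\min G\le(1-\varepsilon)\max G$.

Choose a minimum of $G$ in $[0,1)$ and the nearest maxima on its two sides. Round these points to $J_0/d$ and $J_\pm/d$. As $\sigma^4/K=o(\varepsilon)$, (17) gives
$$\omega(J_0)\le e^{-\varepsilon d/2}\,\omega(J_\pm),\qquad J_-<J_0<J_+ .$$
One step of the chain changes $J$ by at most one. So the indicator of $\{J<J_0\}$ has Dirichlet form at most $\mu(J=J_0)$. Its variance is at least $\frac12\min_\pm\mu(J=J_\pm)$. Since $d=(k/2)^{3/4}$, we obtain $\lambda_1\le2e^{-\varepsilon d/2}\le e^{-\sqrt k}$ for large $k$. □

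## References

[1] N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong, *Entropic independence I*, arXiv:2106.04105.

[2] N. Anari, F. Koehler, T.-D. Vuong, *Trickle-down in localization schemes and applications*, arXiv:2407.16104.

[3] N. Anari, S. Oveis Gharan, A. Rezaei, *Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes*, COLT (2016); N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant, *Log-concave polynomials II*, STOC (2019).

[4] J. Borcea, P. Brändén, T. M. Liggett, *Negative dependence and the geometry of polynomials*, J. Amer. Math. Soc. **22**, 521–567 (2009).

[5] H. J. Brascamp, E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems*, J. Funct. Anal. **22**, 366–389 (1976).

[6] L. E. Celis, A. Deshpande, T. Kathuria, D. Straszak, N. K. Vishnoi, *On the complexity of constrained determinantal point processes*, APPROX/RANDOM (2017).

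[7] M. Cryan, H. Guo, G. Mousa, *Modified log-Sobolev inequalities for strongly log-concave distributions*, Ann. Probab. **49**, 506–525 (2021).

[8] R. Eldan, F. Koehler, O. Zeitouni, *A spectral condition for spectral gap*, arXiv:2007.08200.

[9] A. Grothendieck, *Résumé de la théorie métrique des produits tensoriels topologiques*, Bol. Soc. Mat. São Paulo **8**, 1–79 (1953); for the constant, J.-L. Krivine, Adv. Math. **31**, 16–30 (1979).

[10] H. Guo, D. A. Spielman, X. Zhang, *Subgaussian vector balancing by an Ising model*, arXiv:2610.18639.

[11] B. Helffer, J. Sjöstrand, *On the correlation for Kac-like models in the convex case*, J. Stat. Phys. **74**, 349–409 (1994).

[12] A. Jambulapati, J. Li, K. Tian, *Radial isotropic position via an implicit Newton's method* (2025). This contains a version of Lemma 2.2(ii) for determinants and real perturbations.

[13] M. R. Jerrum, L. G. Valiant, V. V. Vazirani, *Random generation of combinatorial structures from a uniform distribution*, Theoret. Comput. Sci. **43**, 169–188 (1986).

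[14] M. Löwe, C. Meise, *Note on the knapsack Markov chain*, Stochastic Process. Appl. **94**, 155–170 (2001).

[15] M. Mandl, E. Seiler, D. Sexty, *Necessary and sufficient conditions for correctness of complex Langevin*, arXiv:2508.14512.

[16] P. Mathieu, *Log-Sobolev and spectral gap inequalities for the knapsack Markov chain*, Markov Process. Related Fields **8**, 595–610 (2002).

[17] D. Mikulincer, Y. Sohn, *Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation*, arXiv:2512.22803.

[18] B. Morris, A. Sinclair, *Random walks on truncated cubes and sampling 0-1 knapsack solutions*, SIAM J. Comput. **34**, 195–226 (2004).

[19] G. Parisi, *On complex probabilities*, Phys. Lett. B **131**, 393–395 (1983).
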